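\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Real}{\mathbb{R}}

\title{\LARGE \bf Incentive-Based Load Curtailment with Coupled Devices:\\
A Tight 3/4 Approximation for Purely Quadratic Discomfort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order methods for learning curtailment incentives certify stationarity, which does not bound the distance from the global optimum. We determine the fraction of the globally optimal savings that an operator can guarantee efficiently when devices are coupled by private convex constraints. We assume exact best responses, a smooth convex system cost, unrestricted prices, and that not responding is feasible.
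For purely quadratic discomfort, paying one quarter of the marginal value of curtailment secures $3/4$ of the optimal savings. A feedback law without probing approaches this guarantee geometrically. The constant is optimal: any fixed improvement needs a number of broadcasts exponential in the number of prices, and is NP-hard even with full information.
More generally, for every class of differentiable, strongly convex discomfort functions that is closed under scaling, a search over one scalar attains the best possible ratio up to an arbitrarily small error. We compute this ratio for power laws with exponent in $(1,2]$, and show that it is zero under unrestricted activation costs.
\end{abstract}

\section{Introduction}

A System Operator (SO) that buys load reductions must set its prices without knowing the devices that will answer them. Low prices leave a power imbalance. High prices overpay for flexibility that would have been delivered anyway. The trade-off is harder for batteries, vehicle chargers and thermal loads, because their energy budgets and dynamics make the response in one period depend on the prices in all periods.

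Jiang, D\"orfler and Bolognani \cite{JDB} formulate the pricing problem as a bilevel program. In their model, each device has a quadratic discomfort and its own capacity limit, and the SO sees only nodal responses. Their Bi-ZOL algorithm estimates the response Jacobian by random probing. This work, its sequel \cite{JB}, and the related method of Fischer and Paccagnan \cite{FP} give guarantees in terms of approximate stationarity. Feedback-based incentive design is also studied in \cite{LCB}. The quantity that matters to the SO, however, is the gap to the \emph{global} optimum, which \cite{JDB} measures on a three-node example. With coupled devices, stationarity does not control this gap (Section~\ref{sec:stationary}).

Global guarantees are known in other settings. Roth, Ullman and Wu \cite{RUW} find optimal prices from response queries when the follower's valuation of the priced goods is homogeneous on a known feasible set. Homogeneity is lost when devices that share a price saturate at different levels. For combinatorial followers, a single price gives logarithmic approximations \cite{BHK,BBM}. Paying a fixed share of the value is the linear contract of contract theory. With general action costs it has no constant ratio \cite{DRT1}, and constant-factor approximation of succinctly described contract problems is hard \cite{DRT2}. Constant mark-ups also appear in robust monopoly pricing \cite{BHM}. We are not aware of a constant-factor guarantee, or of an exact approximation threshold, for quadratic followers with private coupling constraints.

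This paper gives both. We measure an incentive by its savings relative to offering nothing, and we allow any compact convex device constraints under which not responding is feasible. For a smooth convex system cost and exact responses, we prove three results.
\begin{itemize}
\item For purely quadratic discomfort, paying \emph{one quarter} of the marginal value of curtailment secures \emph{three quarters} of the optimal savings (Theorem~\ref{thm:quarter}). This holds even against a fully informed SO that may price every device separately.
\item For any class $\cD$ of differentiable, strongly convex discomfort functions closed under scaling, a search over the share paid attains a ratio $\Gamma(\cD)$, up to an arbitrarily small error (Theorem~\ref{thm:general}). This ratio is defined by single-node problems, and equals $3/4$ for quadratics.
\item For every such class, exceeding $\Gamma(\cD)$ by a constant takes exponentially many broadcasts and is NP-hard with full information (Theorem~\ref{thm:hard}).
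\end{itemize}
Thus, for coupled devices, no efficient method for learning response sensitivities has a better worst-case guarantee than tuning one scalar. The lower bounds use coupling. They do not apply to the box constraints of \cite{JDB}.

Several of our tools are borrowed. The inequality $a(b-a)\le b^2/4$ is used as in the proof of the $4/3$ price of anarchy by Correa, Schulz and Stier-Moses \cite{CSS}. A $4/3$ welfare bound for strategic storage appears in \cite{JNS}. Those results concern the inefficiency of equilibria, whereas ours concern the leader's payments. Our iteration is a generalized conditional gradient method \cite{Bach}. The query bound hides a random set, as in Svitkina and Fleischer \cite{SF}. Turning a bad instance for one algorithm into hardness for all algorithms is a theme of \cite{Rag,PG}.

Section~\ref{sec:problem} states the model. Section~\ref{sec:solution} presents the algorithm, its guarantees and the matching lower bounds. Section~\ref{sec:examples} evaluates the threshold and gives two explicit instances. The longer proofs are in the Appendix.

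\section{Problem: Load Curtailment with Coupled Devices}
\label{sec:problem}

The SO broadcasts a vector of incentives, and the end-users answer with their best responses. We call each priced coordinate a \emph{node}. It may stand for a bus, a time period, or a pair of the two. Unless stated otherwise, norms are Euclidean.

\subsection{SO's upper-level problem (leader)}

Let $\bl\in\Real^N$ be the incentives and $\bR\in\Real^N$ the nodal load reductions. The SO's cost is
\begin{equation}
\varphi(\bl,\bR)\coloneqq\bl^\top\bR+\Psi(\bR).
\end{equation}

\begin{assumption}\label{ass:upper}
The system cost $\Psi:\Real^N\to[0,\infty)$ is known to the SO, is convex, and has an $L_\Psi$-Lipschitz gradient.
\end{assumption}

The main example is the mismatch penalty of \cite{JDB},
\begin{equation}\label{eq:mismatch}
\Psi(\bR)=\rho E^2,\qquad E\coloneqq c_0-\one^\top\bR,
\end{equation}
where $\rho>0$, and $c_0>0$ is the required reduction. Here $L_\Psi=2\rho N$. Per-period targets and smooth convex penalties on linearized line flows are also covered. We write
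\[
V(\bR)\coloneqq\Psi(0)-\Psi(\bR)
\]
for the value of a reduction. It is concave, and $V(0)=0$.

\subsection{End-users' lower-level problem (followers)}

We stack the decision variables of all users into $r\in\Real^m_+$. They are confined to a set $K$, cause the discomfort $D(r)\coloneqq\sum_{k=1}^m d_k(r_k)$, and deliver the reductions $Br$, where $B\in\Real^{N\times m}$. The triple $(K,D,B)$ is private, and we call it a \emph{population}. Its response is
\begin{equation}\label{eq:lower}
r(\bl)\coloneqq\arg\max_{r\in K}\ \{\bl^\top Br-D(r)\},\qquad \bR(\bl)\coloneqq Br(\bl).
\end{equation}
When $K$ is the product of the users' feasible sets, \eqref{eq:lower} splits into one problem per user.

\begin{definition}\label{def:class}
A \emph{discomfort class} is a nonempty set $\cD$ of continuously differentiable functions $d:[0,\infty)\to[0,\infty)$ with $d(0)=0$, each strongly convex on bounded intervals, that is closed under multiplication by positive constants.
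\end{definition}

Such functions are increasing, so $r(0)=0$. For $1<p\le2$, let $\cD_p\coloneqq\{r\mapsto ar^p:a>0\}$. The \emph{purely quadratic} class is $\cD_2$.

\begin{assumption}\label{ass:lower}
The set $K\subset\Real^m_+$ is compact and convex and contains $0$. All $d_k$ belong to a discomfort class $\cD$.
\end{assumption}

By strong convexity, there is $L_R>0$ such that
\begin{equation}\label{eq:LR}
D(y)\ge D(r)+\nabla D(r)^\top(y-r)+\frac{\|B(y-r)\|^2}{2L_R}\qquad\text{for all } r,y\in K.
\end{equation}

\begin{remark}
In \cite{JDB}, $K$ is a box, $d_k(r)=r^2/(2\alpha_k)$, and $B$ assigns devices to nodes. One can then take $L_R$ to be the largest nodal sum of the $\alpha_k$. Our model adds energy budgets, ramp limits and linear storage dynamics through $K$, rebound through negative entries of $B$, and internal states through zero columns of $B$. The class $\cD_2$ also covers signed decisions $z$ with any positive definite discomfort $\frac12z^\top Qz$: use the positive and negative parts of $Q^{1/2}z$ as variables.
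\end{remark}

\begin{proposition}\label{prop:response}
Under Assumption~\ref{ass:lower}, the response $r=r(\bl)$ is unique, and the following hold for every $y\in K$:
\begin{enumerate}
\item (Variational inequality) $\bl^\top B(y-r)\le\nabla D(r)^\top(y-r)$.
\item (Payment) $\bl^\top Br\ge\nabla D(r)^\top r\ge0$.
\item (Growth) $[\bl^\top Br-D(r)]-[\bl^\top By-D(y)]\ge\|B(y-r)\|^2/(2L_R)$.
\end{enumerate}
Moreover, $\bR(\cdot)$ is monotone and $L_R$-Lipschitz.
\end{proposition}
\begin{proof}
Uniqueness follows from strict convexity. Statement 1 is the first-order optimality condition, and $y=0$ gives statement 2. Statement 3 combines statement 1 with \eqref{eq:LR}. Adding two copies of statement 3 gives $(\bl-\bl')^\top(\bR(\bl)-\bR(\bl'))\ge\|\bR(\bl)-\bR(\bl')\|^2/L_R$.
\end{proof}

\subsection{Bilevel Formulation}

The SO minimizes $\tilde\varphi(\bl)\coloneqq\varphi(\bl,\bR(\bl))$. Equivalently, it maximizes the \emph{savings}
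\begin{equation}
S(\bl)\coloneqq\tilde\varphi(0)-\tilde\varphi(\bl)=V(\bR(\bl))-\bl^\top\bR(\bl),\qquad S^\star\coloneqq\sup_{\bl\in\Real^N}S(\bl).
\end{equation}
In one \emph{broadcast}, the SO chooses $\bl$ and observes $\bR(\bl)$ exactly. Price caps are treated in Corollary~\ref{cor:cap}.

The payment bound in Proposition~\ref{prop:response} gives
\begin{equation}\label{eq:U}
S^\star\le U\coloneqq\max_{y\in K}\ \{V(By)-\nabla D(y)^\top y\}.
\end{equation}
The benchmark $U$ is what a fully informed SO could save with a separate linear price for each variable, since the prices $\nabla D(y)$ induce $y$.

\section{Solution: Marginal-Value Sharing}
\label{sec:solution}

The SO offers a common share $t$ of the marginal value $\nabla V$ at every node. The known system cost fixes the direction of the price vector, so no response Jacobian is needed.

\subsection{Approximate Global Optimality}

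We say that $\bl$ \emph{attains the ratio} $\theta$ if $S(\bl)\ge\theta S^\star$. In terms of cost, this reads
\[
\tilde\varphi(\bl)\le\theta\inf\tilde\varphi+(1-\theta)\tilde\varphi(0).
\]
The attainable ratios turn out to be determined by problems with one node and a value of one per unit of reduction.

\begin{definition}\label{def:Gamma}
For a single-node population $(K,D,b^\top)$ satisfying Assumption~\ref{ass:lower}, let $x(t)\coloneqq b^\top r(t)$ be the reduction at price $t$, and set
\[
S^\circ\coloneqq\max_{t\in[0,1]}(1-t)x(t),\qquad U^\circ\coloneqq\max_{y\in K}\ \{b^\top y-\nabla D(y)^\top y\}.
\]
The \emph{threshold} $\Gamma(\cD)\in[0,1]$ is the infimum of $S^\circ/U^\circ$ over all such populations with discomforts in $\cD$ and $U^\circ>0$.
\end{definition}

The next lemma explains the share $1/4$. It does not use the nonnegativity of $\Psi$.

\begin{lemma}\label{lem:share}
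Let Assumptions~\ref{ass:upper} and~\ref{ass:lower} hold. Take any forecast $\bar\bR\in\Real^N$ and any $t\in(0,1)$. Set $\bl=t\nabla V(\bar\bR)$, $\bR=\bR(\bl)$ and $\xi=\frac{L_\Psi}{2}\|\bR-\bar\bR\|^2$. Let $\hat V$ be the affine function tangent to $V$ at $\bar\bR$. Then
\begin{equation}\label{eq:share}
S(\bl)\ge(1-t)\hat V(\bR)-\xi.
\end{equation}
If $t=1/4$ and every $d_k'(r)/r$ is nondecreasing on $(0,\infty)$, then $\hat V(\bR)\ge U$.
\end{lemma}
\begin{proof}
Concavity gives $\hat V\ge V$, so $\hat V(0)\ge0$. The payment is therefore $t(\hat V(\bR)-\hat V(0))\le t\hat V(\bR)$. Smoothness gives $V(\bR)\ge\hat V(\bR)-\xi$, and \eqref{eq:share} follows.

For the second claim, note that $d_k'(a)(b-a)\le\frac14d_k'(b)b$ for all $a,b\ge0$. Indeed, the left side is nonpositive if $a\ge b$, and is at most $d_k'(b)\,a(b-a)/b$ if $a<b$. With $r=r(\bl)$, the variational inequality gives, for every $y\in K$,
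\begin{equation}\label{eq:quarterVI}
\bl^\top B(y-r)\le\nabla D(r)^\top(y-r)\le\tfrac14\nabla D(y)^\top y.
\end{equation}
The left side equals $\frac14(\hat V(By)-\hat V(\bR))$. Hence $\hat V(\bR)\ge V(By)-\nabla D(y)^\top y$.
\end{proof}

\subsection{Marginal-Value Sharing Algorithm}

By Lemma~\ref{lem:share}, the SO only needs a forecast that agrees with the response it induces. Algorithm~\ref{alg} obtains one by averaging past responses. It uses one broadcast per iteration. Its only prior information about the users is an upper bound
\[
\kappa\ge L_\Psi L_R.
\]

\begin{algorithm}[ht]
\caption{Marginal-Value Sharing}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Share $t\in(0,1)$; stepsize $\gamma=1/(1+2\kappa)$.
\STATE \textbf{Initialize:} $\bar\bR_0=0$.
\FOR{$j=0,1,2,\ldots$}
\STATE \textbf{Price:} $\bl_j\leftarrow t\nabla V(\bar\bR_j)$.
\STATE \textbf{Measure:} Broadcast $\bl_j$ and record $\bR_j=\bR(\bl_j)$.
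\STATE \textbf{Forecast:} $\bar\bR_{j+1}\leftarrow\bar\bR_j+\gamma(\bR_j-\bar\bR_j)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Guarantees}

Write $\xi_j\coloneqq\frac{L_\Psi}{2}\|\bR_j-\bar\bR_j\|^2$. The SO observes this residual.

\begin{theorem}[Quarter rule]\label{thm:quarter}
Let Assumptions~\ref{ass:upper} and~\ref{ass:lower} hold, and let every $d_k'(r)/r$ be nondecreasing, as it is for purely quadratic discomfort. Then Algorithm~\ref{alg} with $t=1/4$ satisfies, for all $j\ge0$,
\begin{equation}\label{eq:main}
S(\bl_j)\ \ge\ \tfrac34U-\xi_j\ \ge\ \Big(\tfrac34-\gamma^{-2}e^{-\gamma j/2}\Big)U.
\end{equation}
In particular, for $\epsilon\in(0,1/2]$ it attains the ratio $3/4-\epsilon$ after $O\big((1+\kappa)\log\frac{1+\kappa}{\epsilon}\big)$ broadcasts.
\end{theorem}

The numbers of nodes, devices and constraints enter only through $\kappa$. For the upper-level problem of \cite{JDB}, the rule reduces to a scalar equation and tolerates a price cap.

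\begin{corollary}\label{cor:cap}
Under the hypotheses of Theorem~\ref{thm:quarter}, let $\Psi$ be \eqref{eq:mismatch}, let $\Lambda=[0,\bar\lambda]^N$ with $\bar\lambda>0$, and suppose $Br\ge0$ on $K$. The equation
\[
\pi=\tfrac{\rho}{2}\big(c_0-\one^\top\bR(\pi\one)\big)
\]
has a unique solution $\pi^\circ\in(0,\rho c_0/2]$, which bisection approximates from measurements of the total load alone. The uniform incentive $\min\{\pi^\circ,\bar\lambda\}\one$ saves at least $\frac34\max_{\bl\in\Lambda}S(\bl)$.
\end{corollary}

\begin{remark}
The first inequality in \eqref{eq:main} involves a single round. It therefore holds, with that round's benchmark, even if the population changes arbitrarily between rounds. The proof of Lemma~\ref{lem:share} also covers hard convex grid limits that admit $\bR=0$. Set $V=-\infty$ outside the limits. Any $\bl$ for which $4\bl$ is a supergradient of $V$ at $\bR(\bl)$ then saves at least $\frac34U$. We claim no convergence rate in these two settings.
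\end{remark}

For other discomfort classes, the SO searches over the share. It does not need to know the class.

\begin{theorem}[Search over the share]\label{thm:general}
Let Assumptions~\ref{ass:upper} and~\ref{ass:lower} hold, and let $\epsilon,\tau\in(0,1/2]$. Run Algorithm~\ref{alg} up to iteration $J=\lceil\frac2\gamma\ln\frac{2}{\gamma^2\epsilon\tau}\rceil$ for each share
\[
t_i=1-(1-\epsilon/2)^i,\qquad 1\le i\le 2+\tfrac2\epsilon\ln\tfrac1\tau.
\]
Among the final incentives and the zero incentive, let $\bl$ have the largest savings. Then
\[
S(\bl)\ge(1-\epsilon)\,\Gamma(\cD)\,U-\tau\Psi(0).
\]
The number of broadcasts is $O\big(\frac{1+\kappa}{\epsilon}\log\frac1\tau\,\log\frac{1+\kappa}{\epsilon\tau}\big)$.
\end{theorem}

\subsection{Optimality of the Algorithm}

Neither polynomially many broadcasts nor, unless $\mathrm P=\mathrm{NP}$, polynomial-time computation with full information can improve these ratios.

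\begin{theorem}[Matching lower bounds]\label{thm:hard}
Fix a discomfort class $\cD$ and a constant $\theta$ with $\Gamma(\cD)<\theta\le1$. Consider instances with the penalty \eqref{eq:mismatch}, a polytope $K$, and discomforts in $\cD$.
\begin{enumerate}
\item (Limited information) There is $c>0$ such that the following holds for all large $N$. For every randomized adaptive algorithm that makes at most $T$ broadcasts, there is an instance with $N$ nodes on which its output attains the ratio $\theta$ with probability at most
\[
2(T+1)e^{-cN}.
\]
This holds even if the algorithm observes all lower-level variables and knows the whole population except for one linear inequality. The instances have $L_\Psi L_R=O(1)$, $\Psi(0)=N/4$ and $S^\star=\Theta(1)$.
\item (Full information) There are constants $0<s_-<\theta s_+$ for which it is NP-hard to distinguish $S^\star\ge s_+$ from $S^\star\le s_-$. Here $K$ and $B$ are given explicitly with rational data, and the discomforts come from a fixed finite subset of $\cD$.
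\end{enumerate}
Both statements remain true if incentives are restricted to $[0,1]^N$. All constants depend only on $\cD$ and $\theta$.
\end{theorem}

The proof starts from a single-node population on which a uniform price does badly, and lets it deliver its reduction through two channels. Every decision may use the first channel. Only a decision that nearly attains $U^\circ$ may use the second. If the first channel can imitate the second, every price vector acts like a uniform price. If some set of nodes separates the channels, the SO can reward the good decision alone and save almost $U^\circ$. The two cases are hard to tell apart.

\section{Worked Examples}
\label{sec:examples}

\subsection{Values of the Threshold}

For $1<p<2$, define
\[
s\coloneqq\frac1{p-1},\qquad t_p\coloneqq\frac{(p-1)^{p-1}}{p^p},\qquad f(t)\coloneqq\frac{t}{1-t}+\ln(1-t).
\]
Let $u_p$ be the unique root in $(0,1)$ of $uf'(u)=(s+1)f(u)$, and let $t_0\coloneqq\max\{t_p,u_p\}$.

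\begin{proposition}\label{prop:values}
The threshold takes the following values:
\begin{enumerate}
\item (Purely quadratic) $\Gamma(\cD_2)=3/4$.
\item (Power laws) For $1<p<2$,
\begin{equation}\label{eq:power}
\frac1{\Gamma(\cD_p)}=\frac1{1-t_0}-\frac{p\,f(t_0)}{t_0}\Big(1-(t_p/t_0)^s\Big).
\end{equation}
\item (Activation costs) For $\cD=\{r\mapsto\beta r+r^2/(2\alpha):\beta\ge0,\ \alpha>0\}$, we have $\Gamma(\cD)=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Lemma~\ref{lem:share} with $V(x)=x$ gives $\Gamma(\cD_2)\ge3/4$. Conversely, take $K=[0,1]^2$, $b=(1,1)^\top$ and $D(r)=r_1^2/(2\alpha)+r_2^2/4$. Then $S^\circ\le\max_t(1-t)(1+2t)=9/8$. The point $y=(1,1)^\top$ gives $U^\circ\ge3/2-1/\alpha$. Now let $\alpha\to\infty$.

2) This is proved in the Appendix.

3) We use the classical equal-revenue construction. Take $M$ uncoupled devices with $b=\one$, capacities $2^k$, activation costs $\beta_k=1-2^{-k}$ and a common $\alpha$. If $k$ is the largest index with $\beta_k\le t$, then $(1-t)x(t)\le2^{-k}2^{k+1}=2$. If there is no such index, $x(t)=0$. Using all capacities shows that $U^\circ\ge M-o(1)$ as $\alpha\to\infty$. Hence $\Gamma(\cD)\le2/M$ for every $M$.
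\end{proof}

For example, \eqref{eq:power} gives $\Gamma(\cD_{3/2})\approx0.617$. Statement 3 concerns the linear discomfort term suggested in \cite[Remark~1]{JDB}. By Theorem~\ref{thm:hard}, allowing it without restriction rules out every constant ratio for coupled devices.

\subsection{A Stationary Incentive with Negligible Savings}
\label{sec:stationary}

Take $N=2$ and \eqref{eq:mismatch} with $\rho=1/2$ and $c_0=1$. One user chooses $\bR=(r_1,r_2)\in[0,1]^2$. The user has an internal state $r_3=Mr_1+r_2$ with $M\ge1$, and the discomfort $\frac12\|r\|^2$. Put $a=1+M^2$.

If $0<\lambda_1<1$ and $\lambda_2<M\lambda_1/a$, the response is $(\lambda_1/a,0)$. On this open set, $S$ is smooth and is maximized at $\bl=(a/(2a+1),0)$, with value $1/(4a+2)$. This incentive is a local optimum with zero hypergradient. The response is affine near it, so it is also stationary in the sense of \cite{JDB} for every small smoothing radius. However, $S(0,1/2)=3/32$. The ratio attained by the stationary incentive tends to zero as $M$ grows.

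\subsection{One Private Energy Budget}

The query lower bound for $\cD_2$ already holds with power caps and energy budgets. Consider $N$ periods and \eqref{eq:mismatch} with $\rho=1/N$ and $c_0=N/2$. A total reduction $x$ then has value $x-x^2/N$. Fix a small $\eta>0$, and let $N$ be so large that $C\coloneqq32/(\eta N)<\eta$. There are two users.
\begin{itemize}
\item User 1 chooses $w\in[0,C]^N$ with $\one^\top w\le1$, and has discomfort $\frac12\|w\|^2\le C/2$.
\item User 2 chooses $z\in[0,C/8]^N$, and has discomfort $Z^2/4+\frac12\|z\|^2$, where $Z=\one^\top z$.
\end{itemize}
By Proposition~\ref{prop:response}, user 2 is paid at least $Z^2/2$. If $Z\ge1/8$, user 1 could choose $z/Z$, and so is paid at least $Z/2-C/2$. In that case
\[
S(\bl)\le1+Z-Z^2/2-Z/2+C/2\le9/8+C/2.
\]
If $Z<1/8$, then $S(\bl)\le9/8$ directly.

Now give user 1 the private budget $\sum_{i\in H}w_i\le\eta$, where $\eta N/4\le|H|\le N/2$. Offer $1/2$ on $H$ and $\eta$ elsewhere. User 1 delivers a total of $1$, because $C<\eta$, and is paid at most $3\eta/2$. User 2 is paid at most $Z/2$, so $Z\le1$. If $Z<1$, some period in $H$ is below its cap, and optimality there gives $Z/2+C/8\ge1/2$. The savings are thus at least $3/2-3\eta/2-C/8-4/N$.

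Finally, put each period in $H$ independently with probability $\eta/2$. By the Chernoff bound, a fixed feasible $w$ violates the private budget with probability at most $e^{-\eta^2N/192}$. The argument for Theorem~\ref{thm:hard}(1) then shows that saving more than $9/8+C/2$ takes exponentially many broadcasts.

\section{Conclusion}

For purely quadratic discomfort and private convex coupling constraints, $3/4$ is the exact fraction of the optimal savings that can be guaranteed efficiently. It is attained by paying a quarter of the marginal value. For every other discomfort class, a search over the share paid is optimal in the same sense. The threshold under limited information equals the threshold for NP-hardness under full information.

These are worst-case statements. Local methods such as Bi-ZOL may do better on particular instances, and they inherit the guarantee if they start from our incentive and keep the best point observed. Open problems include the thresholds for narrower constraint families, such as energy budgets without internal states, and for bounded activation costs. Noisy or strategic responses are also not covered.

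\appendix

Throughout the Appendix, $\Gamma=\Gamma(\cD)$. For $t\in[0,1]$, let $q_t$ be the unique maximizer of
\[
\Phi_t(r)\coloneqq tV(Br)-D(r)
\]
on $K$, and let $v_t\coloneqq V(Bq_t)$. By Berge's maximum theorem, $q_t$ is continuous in $t$.

\subsection{Convergence of the Forecast}

\begin{lemma}\label{lem:conv}
Algorithm~\ref{alg} satisfies $\xi_j\le\gamma^{-2}e^{-\gamma j/2}\Phi_t(q_t)$. Moreover, $\Phi_t(q_t)\le\min\{\Psi(0),\frac{t}{1-t}U\}$.
\end{lemma}
\begin{proof}
Let $r_j=r(\bl_j)$, $\bar r_0=0$ and $\bar r_{j+1}=(1-\gamma)\bar r_j+\gamma r_j$. Then $\bar r_j\in K$ and $B\bar r_j=\bar\bR_j$. Define
\[
G_j\coloneqq[\bl_j^\top\bR_j-D(r_j)]-[\bl_j^\top\bar\bR_j-D(\bar r_j)],\qquad \Delta_j\coloneqq\Phi_t(q_t)-\Phi_t(\bar r_j)\ge0.
\]
The growth property gives $G_j\ge0$ and $\xi_j\le\kappa G_j$. Concavity of $V$ and optimality of $r_j$ give
\[
\Delta_j\le\bl_j^\top(Bq_t-\bar\bR_j)-D(q_t)+D(\bar r_j)\le G_j.
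\]
Smoothness of $V$, convexity of $D$ and $\gamma\kappa\le1/2$ give
\[
\Delta_j-\Delta_{j+1}\ge\gamma G_j-t\gamma^2\xi_j\ge\tfrac\gamma2G_j.
\]
Hence $\Delta_j\le(1-\gamma/2)^j\Delta_0$ and $\xi_j\le2\kappa\Delta_j/\gamma\le\gamma^{-2}\Delta_j$. Since $\Delta_0=\Phi_t(q_t)$, the first claim follows.

Next, $\Phi_t(q_t)\le tv_t\le\Psi(0)$. The optimality condition for $q_t$ in the direction of $0$, together with concavity, gives
\[
\nabla D(q_t)^\top q_t\le t\nabla V(Bq_t)^\top Bq_t\le tv_t.
\]
Taking $y=q_t$ in \eqref{eq:U} yields $U\ge(1-t)v_t$, which proves the second claim.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:quarter} and Corollary~\ref{cor:cap}}

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
The first inequality is Lemma~\ref{lem:share}. The second is Lemma~\ref{lem:conv}, since $\Phi_{1/4}(q_{1/4})\le U/3$. The ratio follows from $U\ge S^\star$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
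The function $x(\pi)=\one^\top\bR(\pi\one)$ is continuous and nondecreasing, with $x(0)=0$. Thus $\pi-\frac\rho2(c_0-x(\pi))$ is strictly increasing, negative at $0$, and nonnegative at $\rho c_0/2$. This gives $\pi^\circ$. If $\pi^\circ\le\bar\lambda$, apply Lemma~\ref{lem:share} with $\bar\bR=\bR(\pi^\circ\one)$ and $t=1/4$, for which $\xi=0$.

Otherwise, put $x=x(\bar\lambda)$ and $v=2\rho(c_0-x)$, so that $v>4\bar\lambda$. The tangent to $V$ at $\bR(\bar\lambda\one)$ is $\bR\mapsto a+v\one^\top\bR$, with $a\ge0$. Take any $\bl\in\Lambda$, with total reduction $Y$ and payment $P$. Since reductions are nonnegative, $0\le P\le\bar\lambda Y$.

Inequality \eqref{eq:quarterVI} holds at every price. Applied at $\bar\lambda\one$ with $y=r(\bl)$, and combined with the payment bound, it gives $\bar\lambda(Y-x)\le P/4$. Therefore
\[
S(\bar\lambda\one)=a+(v-\bar\lambda)x\ge a+(v-\bar\lambda)\Big(Y-\frac{P}{4\bar\lambda}\Big)\ge a+\tfrac34(vY-P).
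\]
The last inequality is affine in $P$. It holds at $P=0$ because $v>4\bar\lambda$, and with equality at $P=\bar\lambda Y$. Since $S(\bl)\le a+vY-P$ and $a\ge0$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We first reduce a concave value to a single node.

\begin{lemma}\label{lem:reduce}
Let $K$ and $D$ satisfy Assumption~\ref{ass:lower}. Let $W:K\to\Real$ be continuous and concave, with $W(0)\ge0$, and let $z_t$ maximize $tW-D$ on $K$. Then
\[
\max_{t\in[0,1]}(1-t)W(z_t)\ge\Gamma\max_{y\in K}\ \{W(y)-\nabla D(y)^\top y\}.
\]
\end{lemma}
\begin{proof}
Comparison with $0$ shows that $W(z_t)\ge0$. We may assume that the maximum on the right is positive. Let $y$ attain it, so that $W(y)>0$. Fix $d_0\in\cD$ and $\zeta>0$. Consider the single-node population with feasible set
\[
\{(r,x):r\in K,\ 0\le x\le W(r)\},
\]
discomfort $D(r)+\zeta d_0(x)$ and reduction $x$. It satisfies Assumption~\ref{ass:lower}, and
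\[
U^\circ\ge W(y)-\nabla D(y)^\top y-\zeta d_0'(W(y))W(y).
\]
Every feasible point has $tx-D(r)\le tW(z_t)-D(z_t)$. Since $d_0$ is strictly increasing, a point with $x>W(z_t)$ is strictly worse for the user than $(z_t,W(z_t))$. Hence $S^\circ\le\max_t(1-t)W(z_t)$. Apply $S^\circ\ge\Gamma U^\circ$ and let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Lemma~\ref{lem:reduce} with $W(r)=V(Br)$ gives $u\in[0,1]$ with $(1-u)v_u\ge\Gamma U$. If $1-u\le\tau$, then $\Gamma U\le\tau\Psi(0)$, and the zero incentive suffices.

Otherwise, put $h=\epsilon/2$. One of the shares $t=t_i$ satisfies
\[
(1-h)^2(1-u)\le1-t\le(1-h)(1-u).
\]
In particular, $t-u\ge h(1-u)$. Consider iteration $J$ for this share, with $\hat V$ the tangent at $\bar\bR_J$. The response $r_J$ maximizes $t\hat V(Br)-D(r)$, and $q_u$ maximizes $\Phi_u$. Thus
\begin{align*}
t\hat V(\bR_J)-D(r_J)&\ge tv_u-D(q_u),\\
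uv_u-D(q_u)&\ge u\big(\hat V(\bR_J)-\xi_J\big)-D(r_J).
\end{align*}
Adding these gives $\hat V(\bR_J)\ge v_u-\xi_J/(t-u)$. By \eqref{eq:share},
\[
S(\bl_J)\ge(1-t)v_u-\frac{1-u}{t-u}\,\xi_J\ge(1-\epsilon)\Gamma U-\frac{\xi_J}{h}.
\]
Lemma~\ref{lem:conv} and the choice of $J$ give $\xi_J\le h\tau\Psi(0)$.
\end{proof}

\subsection{The Two-Channel Construction}

Fix $\theta>\Gamma$. By Definition~\ref{def:Gamma}, there are a single-node population $(K,D,b^\top)$ and a point $y\in K$ with
\begin{equation}\label{eq:gap}
S^\circ<\theta U_y,\qquad U_y\coloneqq b^\top y-\nabla D(y)^\top y>0.
\end{equation}
We may take $K$ to be a rational polytope and $b,y$ to be rational. Indeed, $K$ is a Hausdorff limit of rational polytopes in $\Real^m_+$ that contain it. By Berge's theorem the unique response is continuous in $(K,b,t)$, so the strict inequalities in \eqref{eq:gap} survive the approximation.

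Let $L$ be the constant in \eqref{eq:LR} for this population. Set $Y\coloneqq b^\top y>0$ and $X\coloneqq\max_{r\in K}b^\top r$. For $w\in\Real^N$ and a set $H$ of nodes, write $w(H)=\sum_{i\in H}w_i$.

Let $C_1,C_2\subseteq\Real^N_+$ be polyhedral cones. We call the pair
\begin{itemize}
\item \emph{nested} if $C_2\subseteq C_1$;
\item \emph{$\eta$-separated} if there is a set $H$ that contains the support of a nonzero vector of $C_2$, while $w(H)\le\eta\one^\top w$ for all $w\in C_1$.
\end{itemize}
Define the polytope $\hat K$ of points $(r,\sigma,w^1,w^2)$ by
\begin{equation}\label{eq:lift}
\begin{gathered}
0\le\sigma\le1,\qquad r-\sigma y\in(1-\sigma)K,\qquad w^1\in C_1,\qquad w^2\in C_2,\\
\one^\top w^2=\sigma Y,\qquad \one^\top(w^1+w^2)=b^\top r.
\end{gathered}
\end{equation}
The nodal reduction is $\bR=w^1+w^2$. The set $\hat K$ contains $0$. Each of its points has $r\in K$, $r\ge\sigma y$ and $\sigma Y\le\one^\top\bR\le X$. We call a point of $\hat K$ \emph{$\zeta$-optimal at $\bl$} if it maximizes $\bl^\top\bR-D(r)$ up to an additive error $\zeta$.

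\begin{lemma}\label{lem:lift}
\leavevmode
\begin{enumerate}
\item If the pair is nested, then for every $\bl\in\Real^N$, every $\zeta$-optimal point satisfies
\[
(\one-\bl)^\top\bR\le S^\circ+\sqrt{2L\zeta}+\zeta.
\]
\item If the pair is $\eta$-separated, there is $\bl\in[0,1]^N$ at which every $\zeta$-optimal point satisfies
\[
(\one-\bl)^\top\bR\ge U_y-\sqrt{2L(\zeta+\eta X)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x=\one^\top\bR=b^\top r$.

1) Let $t=\max\{\bl^\top w:w\in C_1,\ \one^\top w\le1\}\ge0$, and let $g(t)=\max_{r'\in K}\{tb^\top r'-D(r')\}$. Since $\bR\in C_1$, we have $\bl^\top\bR\le tx$.

The value $g(t)$ is attained in $\hat K$. If $t=0$, use the origin. If $t>0$, take $\sigma=0$ and the single-node response to $t$, whose reduction $x(t)$ is nonnegative. Deliver it along a vector that attains the maximum defining $t$. Therefore
\[
tx-D(r)\ge\bl^\top\bR-D(r)\ge g(t)-\zeta\ge tx-D(r)-\zeta.
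\]
It follows that $\bl^\top\bR\ge tx-\zeta$. By the growth property, it also follows that $|x-x(t)|\le\sqrt{2L\zeta}$. Hence $(\one-\bl)^\top\bR\le(1-t)x+\zeta$. This is at most $\zeta$ if $t>1$, and at most $S^\circ+\sqrt{2L\zeta}+\zeta$ otherwise.

2) Let $\pi=\nabla D(y)^\top y/Y\in[0,1)$. Offer $\pi$ on $H$ and zero elsewhere. The point with $r=y$, $\sigma=1$, $w^1=0$ and $w^2$ supported in $H$ has utility $\pi Y-D(y)$. For an arbitrary point of $\hat K$, separation and $D(r)\ge D(\sigma y)$ give
\[
\bl^\top\bR-D(r)\le\eta X+\pi\sigma Y-D(\sigma y)\le\eta X+\pi Y-D(y)-\frac{(1-\sigma)^2Y^2}{2L},
\]
where the last step is \eqref{eq:LR}, expanded at $y$. A $\zeta$-optimal point thus has $(1-\sigma)Y\le\sqrt{2L(\zeta+\eta X)}$. Finally,
\[
(\one-\bl)^\top\bR\ge(1-\pi)x\ge(1-\pi)\sigma Y\ge U_y-(1-\sigma)Y.\qedhere
\]
\end{proof}

We now turn $\hat K$ into a population. We allow $C_1$ to be described with extra nonnegative variables whose sum is at most $\one^\top w^1$, and we include them among the lower-level variables. The variables other than $r$ then sum to at most $1+2X$. Give each of them the same discomfort $d_0\in\cD$, scaled so that $d_0(1+2X)\le\zeta$.

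A convex function that vanishes at zero is superadditive, so the added discomfort lies in $[0,\zeta]$. The response is therefore always $\zeta$-optimal. Since $d_0$ does not depend on $N$, and $\bR=w^1+w^2$, the population satisfies \eqref{eq:LR} with $L_R=O(1)$.

Use the penalty \eqref{eq:mismatch} with $c_0=1/(2\rho)$. Then $V(\bR)=\one^\top\bR-\rho(\one^\top\bR)^2$, so
\[
(\one-\bl)^\top\bR-\rho X^2\le S(\bl)\le(\one-\bl)^\top\bR.
\]
By \eqref{eq:gap}, there are rationals $s_->S^\circ$ and $s_+<U_y$ with $s_-<\theta s_+$. By Lemma~\ref{lem:lift}, we can fix small positive rationals $\zeta,\eta,\rho_0<1$, independent of $N$ and of the cones, such that for all $0<\rho\le\rho_0$,
\begin{equation}\label{eq:dichotomy}
\text{nested}\ \Rightarrow\ \sup_{\bl\in\Real^N}S(\bl)\le s_-,\qquad\quad
\eta\text{-separated}\ \Rightarrow\ \max_{\bl\in[0,1]^N}S(\bl)\ge s_+.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:hard}}

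\begin{proof}[Proof of statement 1]
Take $\rho=1/N$, so that $L_\Psi=2$ and $\Psi(0)=N/4$. Let
\[
C_0\coloneqq\Big\{w\in\Real^N_+:\ w_i\le\frac{4}{\eta N}\one^\top w\ \text{ for all } i\Big\}.
\]
The \emph{reference instance} has $C_1=C_2=C_0$, and is nested. The instance \emph{planted at $H$} adds the single inequality $w^1(H)\le\eta\one^\top w^1$. If $|H|\ge\eta N/4$, the indicator vector of $H$ lies in $C_0$. The planted instance is then $\eta$-separated, and $s_+\le S^\star\le X$.

Put each node in $H$ independently with probability $\eta/2$. For large $N$, the event $|H|\ge\eta N/4$ has probability at least $1/2$. Fix $w\in C_0$ with $\one^\top w=1$. Then $\frac{\eta N}{4}w(H)$ is a sum of independent $[0,1]$-valued variables with total mean $\mu=\eta^2N/8$. By the Chernoff bound, it exceeds $2\mu$ with probability at most $e^{-\mu/3}$. By homogeneity, for every fixed $w\in C_0$,
\begin{equation}\label{eq:chernoff}
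\Pr\big[w(H)>\eta\one^\top w\big]\le e^{-\eta^2N/24}.
\end{equation}

Fix the algorithm's random seed and run it on the reference instance. Count its output as one more broadcast. This produces at most $T+1$ responses, none of which depends on $H$.

Suppose that all of them satisfy the planted inequality. A maximizer over a set that lies in a subset also maximizes over that subset. By uniqueness and induction, the run on the planted instance is then identical, and its output has the same savings. By \eqref{eq:dichotomy}, these savings are at most $s_-<\theta s_+$.

Now condition on $|H|\ge\eta N/4$. By \eqref{eq:chernoff} and a union bound, the algorithm attains the ratio $\theta$ with probability at most $2(T+1)e^{-\eta^2N/24}$. Averaging over the seed, and then choosing the worst $H$, proves the statement.
\end{proof}

\begin{proof}[Proof of statement 2]
We use the hardness of Label Cover \cite{ALMSS,Raz}. An instance consists of a bipartite graph with $M$ edges, an alphabet $\Sigma$, and a nonempty relation $\Pi_e\subseteq\Sigma^2$ for each edge $e$. A labeling of the vertices satisfies $e$ if the labels of its endpoints form a pair in $\Pi_e$. For every $\delta>0$, there is a finite $\Sigma$ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most $\delta M$ edges. Put $\nu=\eta/3$ and $\delta=\nu^5/2$.

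\textbf{The cones.}
Create a node $(e,a,a')$ for each edge $e=(u,v)$ and each $(a,a')\in\Pi_e$. Let $C_2$ consist of the vectors $w\ge0$ that give the nodes of every edge the same total, namely $\one^\top w/M$.

Next, create one bin $(u,a)$ of capacity $\nu\deg(u)/M$ for each vertex $u$ and label $a$, and one common bin of capacity $\nu$. Node $((u,v),a,a')$ is adjacent to the bins $(u,a)$ and $(v,a')$, and to the common bin. Let $C_1$ consist of the vectors $w\ge0$ that can be fractionally routed to adjacent bins when all capacities are multiplied by $\one^\top w$. The flows are the extra variables, and they sum to $\one^\top w$. With $\rho=\rho_0$, the resulting instance has polynomial size and rational data.

\textbf{Satisfiable instances are separated.}
Let $H$ contain, for each edge, the node selected by a satisfying labeling. Its indicator vector lies in $C_2$. The bins adjacent to $H$ have total capacity at most $\nu+\sum_u\nu\deg(u)/M=3\nu=\eta$. Hence $w(H)\le\eta\one^\top w$ on $C_1$.

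\textbf{Instances of value at most $\delta$ are nested.}
Take $w\in C_2$ with $\one^\top w=1$. By the max-flow min-cut theorem, it suffices to show that each nonempty set $A$ of nodes is adjacent to bins of total capacity at least $w(A)$. If at most $\nu M$ edges occur in $A$, then $w(A)\le\nu$, and the common bin suffices.

Otherwise, let $\Sigma_u$ be the set of labels $a$ such that bin $(u,a)$ is adjacent to $A$. These bins have total capacity
\[
\frac{\nu}{M}\sum_{e=(u,v)}\big(|\Sigma_u|+|\Sigma_v|\big).
\]
Suppose that this is less than $1$. By Markov's inequality, fewer than $\nu M/2$ edges have $|\Sigma_u|+|\Sigma_v|>2/\nu^2$. So more than $\nu M/2$ edges occur in $A$ and have $|\Sigma_u||\Sigma_v|\le\nu^{-4}$. Label each vertex independently and uniformly from $\Sigma_u$, or arbitrarily if $\Sigma_u$ is empty. Each of these edges is satisfied with probability at least $\nu^4$. The expected number of satisfied edges exceeds $\delta M$, a contradiction. The capacity is therefore at least $1\ge w(A)$.

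The statement now follows from \eqref{eq:dichotomy}. In both proofs, \eqref{eq:dichotomy} also covers incentives restricted to $[0,1]^N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:values} for Power Laws}

\begin{proof}
Let $\chi(u)=uf'(u)-(s+1)f(u)$. Since $f'(u)=u/(1-u)^2$,
\[
\chi(0)=0,\qquad\chi'(u)=\frac{u}{(1-u)^2}\Big(\frac{1+u}{1-u}-s\Big).
\]
At $u=1/p$ we have $s+1=1/(1-u)$, so $\chi(u)=(-u-\ln(1-u))/(1-u)>0$. Hence $\chi$ has a unique root $u_p$ in $(0,1)$. It is negative before this root and positive after it, and
\[
\frac{s-1}{s+1}<u_p\le t_0<\frac1p.
\]
Put $\beta=1-(t_p/t_0)^s$. Since $(pt_p)^s=1-1/p$, we have $0\le p\beta\le1$. Let $F$ denote the right side of \eqref{eq:power}. We will use
\begin{equation}\label{eq:conj}
\max_{n\ge0}\ \{cn-n^p\}=t_p^s\,c^{s+1}\qquad(c\ge0),
\end{equation}
where the maximum is attained at $n=(c/p)^s$.

\textbf{Lower bound on $\Gamma$.}
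In a single-node population, $D(r)=|r|^p/p$ for a weighted $\ell_p$ norm $|\cdot|$. The user's optimal utility $g(t)$ satisfies $g(0)=0$ and $g'(t)=x(t)\le S^\circ/(1-t)$. Thus $g(t)\le-S^\circ\ln(1-t)$.

Let $n=|r(t_0)|$ and $x=x(t_0)$, so that $n^p=p(t_0x-g(t_0))$. The variational inequality and H\"older's inequality give $t_0(b^\top y-x)\le n^{p-1}|y|-n^p$ for $y\in K$. Since $\nabla D(y)^\top y=|y|^p$, \eqref{eq:conj} yields
\[
U^\circ\le x-\frac{\beta n^p}{t_0}=(1-p\beta)x+p\beta\frac{g(t_0)}{t_0}\le S^\circ\Big(\frac{1-p\beta}{1-t_0}-p\beta\frac{\ln(1-t_0)}{t_0}\Big)=S^\circ F.
\]

\textbf{Upper bound on $\Gamma$.}
We construct a continuous, concave, increasing function $W$ on an interval $[0,n_*]$ such that $0<W(0)\le1$, $W(n_*)-n_*^p=F$, and
\begin{equation}\label{eq:feasible}
W'_-(n)\big(1-1/W(n)\big)\le n^{p-1}\qquad\text{for } 0<n\le n_*,
\end{equation}
where $W'_-$ is the left derivative. This suffices. If $n>0$ maximizes $tW(n)-n^p/p$, then $tW'_-(n)\ge n^{p-1}$, so \eqref{eq:feasible} gives $(1-t)W(n)\le1$. The same bound holds if $n=0$. Lemma~\ref{lem:reduce} then gives $1\ge\Gamma F$.

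Define
\[
x_0=\frac1{1-t_0},\qquad n_0=\Big(\frac{t_0^2x_0^2}{s}\Big)^{1/p},\qquad c=\frac{n_0^{p-1}}{t_0},\qquad a=x_0-cn_0,\qquad \ell(n)=a+cn.
\]
Since $t_0<1/p$, we have $a>0$ and $n_*\coloneqq(c/p)^s>n_0$. Also,
\begin{equation}\label{eq:n0}
\frac{n_0^p}{p}=\frac{t_0f'(t_0)}{s+1}\ge f(t_0),
\end{equation}
with equality exactly when $t_0=u_p$. By \eqref{eq:conj}, $\ell(n_*)-n_*^p=x_0-\beta n_0^p/t_0$. This equals $F$, because either $t_0=u_p$ or $\beta=0$.

Substitute $n=(ct)^s$. Condition \eqref{eq:feasible} for $\ell$ becomes $\psi(t)\le1$, where $\psi(t)=(1-t)(a+c^{s+1}t^s)$. The definitions give $\psi(t_0)=1$ and $\psi'(t_0)=0$. The function $\psi$ is convex before $(s-1)/(s+1)$ and concave after it, and $t_0$ lies in the concave part. Hence $\{t\ge0:\psi(t)>1\}$ is an initial interval, and it is empty if $a\le1$. In that case, take $W=\ell$.

If $a>1$, we replace an initial part of $\ell$. Let $h(x)=x-1-\ln x$ for $x\ge1$, so that $h(1/(1-u))=f(u)$. Define $W_0(n)\ge1$ by $h(W_0(n))=n^p/p$. Then $W_0(0)=1$, and $W_0$ satisfies \eqref{eq:feasible} with equality. With $u=1-1/W_0(n)$,
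\[
W_0'(n)^{s+1}=p\,f(u)/u^{s+1}.
\]
The derivative of the right side in $u$ has the sign of $\chi(u)$. Thus $W_0$ is concave as long as $u\le u_p$.

The function $h(\ell(n))-n^p/p$ is positive at $0$, and is nonpositive at $n_0$ by \eqref{eq:n0}. Let $n_1\le n_0$ be its first zero, so that $W_0(n_1)=\ell(n_1)$. Its derivative at $n_1$ is nonpositive. This says that $\ell$ satisfies \eqref{eq:feasible} at $n_1$, and hence at all $n\ge n_1$. It also says that $W_0'(n_1)\ge c$.

Let $u_1=1-1/\ell(n_1)\le t_0$. If $u_1>u_p$, then \eqref{eq:n0} is strict, and
\[
W_0'(n_1)^{s+1}\le p\,f(t_0)/t_0^{s+1}<n_0^p/t_0^{s+1}=c^{s+1},
\]
a contradiction. So $W_0$ is concave on $[0,n_1]$. The function equal to $W_0$ on $[0,n_1]$ and to $\ell$ on $[n_1,n_*]$ has all the required properties.
\end{proof}

\end{document}
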